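# Error Correction for Offline-to-Online Value Adaptation: A Sharp Threshold under Realizability Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a pretrained value function can make an exponentially hard reinforcement learning problem polynomial, even when it is arbitrarily wrong on a constant fraction of steps. Suppose it overestimates at rate $\rho_+$ and underestimates at rate $\rho_-$, with bounded bursts. For a fixed number of actions and only a realizable function class, polynomially many online episodes suffice if and only if $\rho_++\rho_-<1$. Below this threshold the errors act like a discount factor, and we determine the exact exponent of the sample complexity. No Bellman completeness, eluder dimension, separation of value gaps or resets are needed. For pessimistic references we also determine the minimax regret.

## 1 Introduction

Offline-to-online reinforcement learning (RL) starts from a pretrained value function and improves it through interaction. Li and Zhang (2026) formalized this as *value adaptation*. They showed that a small uniform error does not help in the worst case. They then considered a reference that is exact outside a region of probability $\rho$ and wrong by at least $\beta$ inside it. Such a reference multiplies the leading term of the online sample complexity by $\rho$.

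Their result assumes Bellman completeness and bounded eluder dimension, so it applies to problems that are already tractable from scratch. The stronger hope for pretraining is that it solves problems that are otherwise out of reach. This leads us to ask:

> *How wrong can a pretrained value function be and still make an arbitrary RL problem tractable?*

An answer must identify the relevant measure of error, locate the point at which the reference stops helping, and quantify the cost below that point. Our contributions are as follows.

- **A sharp threshold.** Adaptation is polynomial exactly when the rates of overestimation and underestimation sum to less than one (Theorems 4.2 and 6.1). This classifies every per-transition accuracy guarantee that is preserved when errors shrink (Corollary 6.2). The magnitude of the errors plays no role in the classification.
- **An algorithm with the optimal exponent.** O2O-Relay corrects the reference without being told where it is wrong. It also applies when the reference approximates the value of a suboptimal policy.
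- **Minimax regret.** A second algorithm has regret that is optimal for pessimistic references in the number of episodes, the horizon and the class size, up to logarithms (Theorem 6.4).

For example, suppose there are $A$ actions and each transition leads to a wrongly valued state with probability at most $p$. The worst-case number of episodes needed for accuracy $\epsilon$ has three phases. In the first two rows we omit factors that are polynomial in the horizon $H$ or logarithmic.

| Error probability | Episodes necessary and sufficient |
|---|---|
| $p\le 1/(2A)$ | $\epsilon^{-2}$ |
| $1/(2A)<p<1/2$ | $\epsilon^{-1-\log A/\log(1/(2p))}$ |
| $p\ge 1/2$ | exponential in $H$ |

## 2 Related Works

**Value Adaptation and Advice.** The closest work is Li and Zhang (2026), from which we take the model of a reference that is exact outside an unknown set. Golowich and Moitra (2022) use predicted $Q$-values to improve tabular regret. Both improve on polynomial baselines. Without a reference, realizability alone requires exponentially many episodes (Krishnamurthy et al., 2016; Weisz et al., 2021).

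**Horizon Reduction.** An exact cost-to-go oracle reduces RL to one-step problems (Ross and Bagnell, 2014). With an inexact oracle, Sun et al. (2018) truncate the horizon and Cheng et al. (2021) reduce the discount. Their bounds contain a bias that, for a general inexact oracle, disappears only as the original horizon is restored. We remove the bias caused by sparse errors using logarithmic lookahead.

**Unreliable Guidance.** Boczkowski et al. (2021) find thresholds for tree search with randomly faulty pointers. Rohatgi et al. (2025) use backtracking to sample with an imperfect verifier. Our errors are adversarial, our dynamics are stochastic, and backtracking is unavailable.

**Borrowed Ideas.** Our error model adapts the rate-and-burst constraints of Cruz (1991). The algorithms use forward training (Ross and Bagnell, 2010), trajectory reuse (Kearns et al., 1999) and Exp4 (Auer et al., 2002). The contest between candidates is inspired by stopping games (Dynkin, 1969), economies of agents (Baum, 1999) and debate (Irving et al., 2018). The lower bounds build on combination locks.

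## 3 Preliminaries

We consider an episodic MDP with countably many states, $A\ge2$ actions, horizon $H$ and initial state $s_1$. The state identifies its stage, so we omit stage subscripts on functions. Rewards $R_h\ge0$ have mean $r(s_h,a_h)$ and sum to at most one on every trajectory.

After stage $H$, the process stays in a terminal state where all rewards and value functions vanish. The learner simulates these extra steps for free. Policies may be randomized and history-dependent. The regret over $K$ episodes is
$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Big(V^\star(s_1)-\sum_hR_h^k\Big).$$

The learner has a finite class $\mathcal F$ of $[0,1]$-valued state-action functions, with $|\mathcal F|\ge2$. Write $V_f(s)=\max_af(s,a)$, and let $\pi_f$ be the greedy policy with fixed tie-breaking.

**Assumption 3.1 (Realizable target).** There is an unknown $f^\circ\in\mathcal F$ such that $W:=V_{f^\circ}$ and $\pi^\circ:=\pi_{f^\circ}$ satisfy
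$$W(s)\le r(s,\pi^\circ(s))+\mathbb E[W(s')\mid s,\pi^\circ(s)]\qquad\text{for all }s.$$

The main case is $f^\circ=Q^\star$, where $W=V^\star$. The inequality also holds for $f^\circ=Q^\pi$ with any Markov policy $\pi$. Cheng et al. (2021) call such a $W$ *improvable*. This generality is useful because pretrained critics often estimate the value of the base policy (Dong et al., 2026).

## 4 Value Adaptation without Structure: Setup and Hardness

The learner receives a $[0,1]$-valued reference $Q_{\rm ref}$. We use only $V_{\rm ref}=\max_aQ_{\rm ref}(\cdot,a)$. For a tolerance $\tau\ge0$, the states that $f$ regards as overvalued and undervalued are
$$O_f=\{V_{\rm ref}>V_f+\tau\},\qquad U_f=\{V_{\rm ref}<V_f-\tau\}.$$
Write $O^\circ,U^\circ$ for the sets of the target.

**Definition 4.1 (Error rates).** The reference has *rates* $\rho_\pm\in[0,1]$ and *bursts* $b_\pm\ge0$ if, from every state $s_h$ and for every bounded stopping time $T\ge h$,
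$$\mathbb E_\pi\sum_{j=h+1}^T\big(\mathbf 1\{s_j\in O^\circ\}-\rho_+\big)\le b_+\quad\text{for all }\pi,\qquad \mathbb E_{\pi^\circ}\sum_{j=h+1}^T\big(\mathbf 1\{s_j\in U^\circ\}-\rho_-\big)\le b_-.$$

The errors can have any size, and underestimation is constrained only along $\pi^\circ$. Put $\rho=\rho_++\rho_-$, $b=b_++b_-$, and
$$\gamma=\frac{\rho+b}{1+b},\qquad \theta=\frac{\log A}{\log(1/\gamma)},\qquad c_\pm=\rho_\pm+(1-\gamma)b_\pm .$$
We call $\gamma$ the *effective discount*. It is below one exactly when $\rho<1$, and $c_++c_-=\gamma$. Since rates are upper bounds, we may assume $\gamma>0$.

Throughout, $A,\rho_\pm,b_\pm$ are fixed. Hidden constants and powers of logarithms may depend on them.

**Theorem 4.2 (Minimax lower bound).** Let $M\ge1$ be an integer. In each case below there is a finite family of MDPs with a common reference and a common class $\mathcal F\ni Q^\star$, satisfying Definition 4.1 with $f^\circ=Q^\star$ and $\tau=0$.

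1. Let $\rho\ge1$ and $H\ge3$. Then $\log|\mathcal F|\le MH\log A$, and expected suboptimality below $1/4$ on the whole family requires more than $MA^{H-2}/4$ episodes.
2. Let $\rho<1$, $\epsilon<\gamma/16$ and $H\ge2+\log(1/\epsilon)/\log(1/\gamma)$. Then $\log|\mathcal F|=O(M\log(1/\epsilon))$, and expected suboptimality at most $\epsilon$ requires $\Omega(M\epsilon^{-\max\{2,1+\theta\}})$ episodes.

The construction and the verification of the next remark are in Appendix C.

**Remark 4.3.** Exponential hardness persists if every transition leads, with probability at least $1/2$, to a state where $Q_{\rm ref}$ is exact for *all* actions. It also persists at accuracy $\rho_0/5$ under the separation and coverage conditions of Li and Zhang (2026), for any coverage level $\rho_0>0$, once their structural assumptions are dropped. Errors that are rare can still be fatal when they persist.

## 5 Offline-to-Online Adaptation under Transient Errors

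### 5.1 References with Bounded Error Rates

**Example 5.1 (Misspecified rewards).** Li and Zhang (2026) give an example in which each next state is flagged independently with probability $p$, and the reference misses a positive reward on flagged states. Here $\rho_-=p$ and $\rho_+=b=0$. Every $p<1$ is below the threshold, whatever the underlying dynamics.

**Example 5.2 (Recovery after a delay).** Suppose that, from any state and under any policy, the state $k$ steps later is wrongly valued with probability at most $p$. Then $\rho_\pm=p$ and $b_\pm=k-1$ are valid. Indeed, shifting the sum in Definition 4.1 forward by $k-1$ steps changes it by at most $k-1$, and the event $\{T\ge j\}$ is known at time $j-1$. Likewise, if no trajectory has more than $k$ errors in $n$ consecutive steps, then $\rho_\pm=k/n$ and $b_\pm=k$ are valid. This covers deterministic systems.

**Example 5.3 (Partial offline coverage).** Let $f^\circ$ equal $Q^\pi$ on the pairs reachable by a deterministic policy $\pi$, and zero elsewhere. This target satisfies the inequality in Assumption 3.1. A reference that vanishes off the support of $\pi$ makes no errors there, however far it is from $V^\star$.

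### 5.2 Proposed Algorithm

Bootstrapping from $V_{\rm ref}$ at a fixed depth can have bias of order $\rho$, however large the depth. We instead let two candidates determine the depth.

#### 5.2.1 Relays

Regard $V_{\rm ref}(s)$ as the price of the rest of the episode. A candidate $f$ objects to selling on $U_f$, and a candidate $g$ objects to buying on $O_g$. Control passes from $f$ to $g$ when neither objects.

Fix integers $m,L\ge1$ and let $t_i=1+(i-1)m$. The *relay* $(f_1,f_2,\dots)$ has handover times $S_1=1$ and
$$S_{i+1}=\min\big\{h\ge\max(S_i,\,t_{i+1}+1):\ s_h\notin U_{f_i}\cup O_{f_{i+1}}\big\}\wedge(t_{i+1}+L).$$
It follows $\pi_{f_i}$ at stages $S_i\le h<S_{i+1}$. The last candidate finishes the episode.

#### 5.2.2 Fees for Objections

Set
$$\eta=\frac{\gamma}{3L},\qquad w_j=(\gamma+3\eta)^{L-j}\quad(0\le j\le L).$$
Then $w_L=1$ and $\gamma^{L-j}\le w_j\le e\gamma^{L-j}$. Let $\tilde V_f$ equal $1$ on $U_f$ and $V_{\rm ref}$ elsewhere.

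Suppose $\hat f_1,\dots,\hat f_{i-1}$ have been chosen. In the relay $(\hat f_1,\dots,\hat f_{i-1},f,g)$, write
$$x_j=s_{t_{i+1}+j},\qquad T=S_{i+1}-t_{i+1},\qquad u_j=\mathbf 1\{t_{i+1}+j<S_i\ \text{ or }\ x_j\in U_f\}.$$
Thus $u_j=1$ when $f$ objects or has not yet received control. The payoff of $f$ against $g$ is
$$X_i(f,g)=\sum_{h<S_{i+1}}R_h+\tilde V_f(x_T)-\sum_{j=1}^Tw_j(u_j-c_--\eta).\tag{1}$$

At step $j$ the seller receives an allowance $(c_-+\eta)w_j$, and it pays $w_j$ if $u_j=1$. The target objects rarely enough to break even on average. When the target is the buyer, a seller can push the chance of an unresolved dispute well above $\gamma^L$ only by paying for it.

**Algorithm 1 (O2O-Relay).** For $i=1,\dots,I:=\lceil H/m\rceil$:

1. Collect $n$ episodes that follow the relay $(\hat f_1,\dots,\hat f_{i-1})$ before stage $t_i$ and take uniformly random actions from then on.
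2. For each $f,g\in\mathcal F$, let $\hat J_i(f,g)$ be the sample mean of
$$Y=A^{m+T}\,\mathbf 1\{\text{the actions before }S_{i+1}\text{ agree with }(\hat f_1,\dots,\hat f_{i-1},f,g)\}\,X_i(f,g).$$
3. Choose $\hat f_i\in\arg\max_f\min_g\hat J_i(f,g)$.

Return the relay $\hat\pi=(\hat f_1,\dots,\hat f_I)$.

## 6 Theoretical Analysis

### 6.1 Sample Complexity

**Theorem 6.1.** Suppose Assumption 3.1 and Definition 4.1 hold with $\rho<1$, and let $\epsilon,\delta\in(0,1)$. With the parameters in (2), Algorithm 1 uses
$$\widetilde O\Big(H\,(H/\epsilon)^{\max\{2,\,1+\theta\}}\log(|\mathcal F|/\delta)\Big)$$
episodes. With probability at least $1-\delta$, it returns a policy with
$$V^{\hat\pi}(s_1)\ge W(s_1)-\epsilon-2H\tau.$$

For $f^\circ=Q^\star$ and $\tau=0$, the output is $\epsilon$-optimal. By Theorem 4.2, the exponent of $1/\epsilon$ is optimal for every choice of $\rho_\pm$ and $b_\pm$ with $\rho<1$.

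The two theorems also classify accuracy guarantees that are not phrased in terms of rates. Call a nonempty family $\mathcal P$ of laws on $[-1,1]$ *monotone* if, whenever $\xi$ has its law in $\mathcal P$, so does every random variable lying almost surely between $0$ and $\xi$. Call a reference *$\mathcal P$-accurate* if, given any $(s,a)$, the law of $(V_{\rm ref}-V^\star)(s')$ lies in $\mathcal P$.

**Corollary 6.2 (Classification of accuracy guarantees).** Let $\mathcal P$ be monotone, and set
$$\rho(\mathcal P)=\sup_{P\in\mathcal P}P(\xi>0)+\sup_{P\in\mathcal P}P(\xi<0).$$
MDPs with $Q^\star\in\mathcal F$ and a $\mathcal P$-accurate reference are learnable in $\mathrm{poly}(H,1/\epsilon,\log|\mathcal F|)$ episodes if and only if $\rho(\mathcal P)<1$.

In particular, no positive bound on the uniform error or on an absolute moment suffices, however small it is. Arbitrary errors on 49% of transitions can be corrected.

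**Remark 6.3.** The algorithm uses each $f$ only through the triple $(\pi_f,U_f,O_f)$. Theorem 6.1 therefore holds for any finite family of triples containing $(\pi^\circ,U^\circ,O^\circ)$. The target's values need not be representable.

### 6.2 Regret

**Theorem 6.4.** Let $f^\circ=Q^\star$ and $\rho<1$.

1. If $KH\ge\log|\mathcal F|$, Algorithm 2 in Appendix B satisfies
$$\mathrm{Regret}(K)\le\widetilde O\Big((KH)^{\frac{1+\theta}{2+\theta}}(\log|\mathcal F|)^{\frac1{2+\theta}}\Big)+2KH\tau.$$
2. Let $\rho_+=b_+=\tau=0$ and $\rho_->0$. There is a constant $C$ with the following property. If $M\ge1$ is an integer, $K\ge MH^{1+\theta}$ and $H\ge C\log(2KH)$, then on some family with $\log|\mathcal F|=O(M\log^2(KH))$, every algorithm has worst-case regret
$$\Omega\Big((KH)^{\frac{1+\theta}{2+\theta}}M^{\frac1{2+\theta}}/\log(KH)\Big).$$

**Remark 6.5.** When $\gamma\le1/A$, the sample complexity has the parametric rate $\epsilon^{-2}$. Nevertheless, any positive underestimation rate rules out regret $\mathrm{poly}(H,\log|\mathcal F|)\sqrt K$.

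## 7 Conclusion

A pretrained value function with transient errors can replace the structural assumptions usually required for online RL. Its rates and bursts determine an effective discount, which fixes the exponent of the sample complexity. When that discount reaches one, the worst case is exponential again.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- E. Baum. Toward a model of intelligence as an economy of agents. *Machine Learning*, 1999.
- L. Boczkowski, U. Feige, A. Korman, Y. Rodeh. Navigating in trees with permanently noisy advice. *ACM Trans. Algorithms*, 2021.
- C.-A. Cheng, A. Kolobov, A. Swaminathan. Heuristic-guided reinforcement learning. *NeurIPS*, 2021.
- R. Cruz. A calculus for network delay, Part I. *IEEE Trans. Inf. Theory*, 1991.
- P. Dong, R. Polonsky, D. Sadigh, C. Finn. Do you really need to pretrain Q-functions for online RL fine-tuning? arXiv:2607.27203, 2026.
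- E. Dynkin. Game variant of a problem on optimal stopping. *Soviet Math. Dokl.*, 1969.
- N. Golowich, A. Moitra. Can Q-learning be improved with advice? *COLT*, 2022.
- G. Irving, P. Christiano, D. Amodei. AI safety via debate. arXiv:1805.00899, 2018.
- M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- S. Li, W. Zhang. Provably efficient offline-to-online value adaptation with general function approximation. arXiv:2604.13966, 2026.
- D. Rohatgi et al. Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv:2510.03149, 2025.
- S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
- S. Ross, J. A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.
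- W. Sun, J. A. Bagnell, B. Boots. Truncated horizon policy search. *ICLR*, 2018.
- G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

## Appendix A: Proof of Theorem 6.1

### A.1 Notation

Let $\ell=\log(2H|\mathcal F|^2/\delta)$ and
$$L=\Big\lceil\frac{\log(2e(1+b)H/\epsilon)}{\log(1/\gamma)}\Big\rceil,\quad m=\Big\lceil\frac{\log(e(1+b)/\eta)}{\log(1/\gamma)}\Big\rceil,\quad n=\Big\lceil\frac{256L^2H\Lambda\ell}{\eta\epsilon}\Big\rceil,\tag{2}$$
where $\Lambda=A^m\max\{A^L,A\gamma^{1-L}\}$.

For consecutive states $x_0,x_1,\dots$ and $0\le S\le T\le L$, define
$$Z^-_{S,T}(f)=\sum_{j=S+1}^Tw_j(\mathbf 1\{x_j\in U_f\}-c_-),\qquad Z^+_{S,T}(g)=\sum_{j=S+1}^Tw_j(\mathbf 1\{x_j\in O_g\}-c_+).$$
Since all values lie in $[0,1]$,
$$\tilde V_{f^\circ}\ge W-\tau,\qquad \tilde V_f\le W+\tau+\mathbf 1_{U_f\cup O^\circ}\quad\text{for all }f.\tag{3}$$

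Let $\mathbb E_{f,g}$ denote expectation under the relay $(\hat f_1,\dots,\hat f_{i-1},f,g)$, with the learned functions held fixed. Define
$$J_i(f,g)=\mathbb E_{f,g}X_i(f,g),\qquad D_i(f,g)=\mathbb E_{f,g}\sum_{j=1}^Tw_j .$$
We track the value of handing control to the target, less a charge for delay:
$$\Psi_0=W(s_1),\qquad \Psi_i=\mathbb E_{\hat f_i,f^\circ}\Big[\sum_{h<S_{i+1}}R_h+W(s_{S_{i+1}})\Big]-\eta D_i(\hat f_i,f^\circ).$$

### A.2 Supporting Lemmas

**Lemma A.1 (Potentials).** The first condition of Definition 4.1 holds if and only if some $[0,b_+]$-valued function $\varphi$ satisfies
$$\mathbb E[\mathbf 1\{s'\in O^\circ\}-\rho_++\varphi(s')\mid s,a]\le\varphi(s)\quad\text{for all }(s,a).$$
The same holds for the second condition, with $U^\circ,\rho_-,b_-$ and $a=\pi^\circ(s)$.

**Lemma A.2 (The target's fees).** Let $S\le T\le L$ be stopping times. Under any policy, $\mathbb EZ^+_{S,T}(f^\circ)\le b_+\mathbb Ew_S$. If $\pi^\circ$ acts at times $S,\dots,T-1$, then $\mathbb EZ^-_{S,T}(f^\circ)\le b_-\mathbb Ew_S$.

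**Lemma A.3 (Cost of a dispute).** Let $u_j,o_j\in\{0,1\}$ satisfy $u_j\vee o_j=1$ for $S<j<T$. Then
$$\sum_{j=S+1}^Tw_j(u_j+o_j-\gamma)\ \ge\ w_T(u_T\vee o_T)-w_S+3\eta\sum_{j=S+1}^Tw_j .$$

**Lemma A.4 (The target as buyer and seller).** For every $i$ and $g$,
$$J_i(\hat f_i,f^\circ)+\eta D_i(\hat f_i,f^\circ)\le\Psi_i+\tau+(1+b_+)w_0,\tag{4}$$
$$J_i(f^\circ,g)-\eta D_i(f^\circ,g)\ge\Psi_{i-1}-\tau-b_-w_0.\tag{5}$$

**Lemma A.5 (Concentration).** With probability at least $1-\delta$, for all $i,f,g$,
$$|\hat J_i(f,g)-J_i(f,g)|\le\eta D_i(f,g)+\epsilon/(4H).$$

### A.3 Detailed Proof

The choice of $\hat f_i$ gives $\hat J_i(\hat f_i,f^\circ)\ge\min_g\hat J_i(f^\circ,g)$. On the event of Lemma A.5, apply (4) to the left side and (5) to the right side. This yields
$$\Psi_i\ge\Psi_{i-1}-2\tau-(1+b)w_0-\frac{\epsilon}{2H}\ge\Psi_{i-1}-2\tau-\frac\epsilon H,$$
where we used $(1+b)w_0\le e(1+b)\gamma^L\le\epsilon/(2H)$.

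Since $S_{I+1}>H$, we have $\Psi_I\le V^{\hat\pi}(s_1)$. Summing over $i\le I\le H$ proves the value guarantee.

For the episode count, put $y=2e(1+b)H/\epsilon$ and recall that $A=\gamma^{-\theta}$. By (2),
$$\gamma^{1-L}\le y,\qquad A^L\le Ay^\theta,\qquad A^m\le A(e(1+b)/\eta)^\theta=O(L^\theta).$$
Thus $\Lambda=\widetilde O(y^{\max\{1,\theta\}})$, and the total $In\le Hn$ has the stated order. ∎

### A.4 Proofs of the Supporting Lemmas

*Proof of Lemma A.1.* Given $\varphi$, optional stopping yields the condition. Conversely, set $\varphi=0$ at the terminal state and define, backward in the stage,
$$\varphi(s)=\max\Big\{0,\ \max_a\mathbb E[\mathbf 1\{s'\in O^\circ\}-\rho_++\varphi(s')\mid s,a]\Big\}.$$
The maximizing choices define a policy and a stopping time under which the sum in Definition 4.1 has expectation $\varphi(s)$. Hence $\varphi\le b_+$. For the second condition, replace the maximum over $a$ by $a=\pi^\circ(s)$. ∎

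*Proof of Lemma A.2.* Take $\varphi$ from Lemma A.1. Conditionally on the history at time $j$,
$$\mathbb E\big[w_{j+1}\big(\mathbf 1\{x_{j+1}\in O^\circ\}-c_++\varphi(x_{j+1})\big)\big]\le w_{j+1}\big(\varphi(x_j)-(1-\gamma)b_+\big)\le\gamma w_{j+1}\varphi(x_j)\le w_j\varphi(x_j).$$
So $Z^+_{0,j}(f^\circ)+w_j\varphi(x_j)$ is a supermartingale. Apply optional stopping between $S$ and $T$, and use $0\le\varphi\le b_+$. The second claim has the same proof. ∎

*Proof of Lemma A.3.* The case $S=T$ is immediate. Otherwise,
$$\sum_{j=S+1}^Tw_j(u_j+o_j)\ge\sum_{j=S+1}^{T-1}w_j+w_T(u_T\vee o_T).$$
Subtract the identities $\gamma w_j=w_{j-1}-3\eta w_j$ for $j=S+1,\dots,T$. ∎

*Proof of Lemma A.4.* For (4), set $o_j=\mathbf 1\{x_j\in O^\circ\}$. Then $T$ is the first $j\ge1$ with $u_j=o_j=0$, capped at $L$. If $u_T\vee o_T=1$, then $T=L$ and $w_T=1$. Lemma A.3 and $c_++c_-=\gamma$ therefore give
$$u_T\vee o_T\le w_0+\sum_{j=1}^Tw_j(u_j-c_--3\eta)+Z^+_{0,T}(f^\circ).$$
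Insert this and (3) into (1):
$$X_i(\hat f_i,f^\circ)\le\sum_{h<S_{i+1}}R_h+W(x_T)+\tau+w_0+Z^+_{0,T}(f^\circ)-2\eta\sum_{j=1}^Tw_j .$$
Taking expectations and applying Lemma A.2 proves (4).

For (5), the policy $\pi^\circ$ acts from $S_i$ until $S_{i+1}$. Assumption 3.1, optional stopping and (3) give
$$\mathbb E_{f^\circ,g}\Big[\sum_{h<S_{i+1}}R_h+\tilde V_{f^\circ}(x_T)\Big]\ge\mathbb E_{f^\circ,g}\Big[\sum_{h<S_i}R_h+W(s_{S_i})\Big]-\tau=\Psi_{i-1}+\eta D'-\tau.\tag{6}$$
Here $D'=D_{i-1}(\hat f_{i-1},f^\circ)$, with $D'=0$ when $i=1$.

It remains to bound the fees. Let $\sigma=(S_i-t_{i+1})_+$, a stopping time with $\sigma\le T$. From time $\sigma$ on, $\pi^\circ$ acts, and $u_j=\mathbf 1\{x_j\in U^\circ\}$ for $j>\sigma$. By Lemma A.2,
$$\mathbb E\sum_{j=1}^Tw_j(u_j-c_-)\le\mathbb E\sum_{j=1}^\sigma w_j+b_-\mathbb Ew_\sigma\le b_-w_0+(1+b)\,\mathbb E\sum_{j=1}^\sigma w_j .$$
If $\sigma>0$, then $\sigma+m=S_i-t_i\le L$, and $w_j\le e\gamma^mw_{j+m}$ for $j\le\sigma$. Hence $\mathbb E\sum_{j=1}^{\sigma}w_j\le e\gamma^mD'$. By the choice of $m$, the last display is at most $b_-w_0+\eta D'$. Combining this with (1) and (6) proves (5). ∎

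*Proof of Lemma A.5.* Condition on the earlier batches. The factor multiplying $X_i$ in $Y$ is the likelihood ratio of the relay to the sampling policy, up to the stopping time $S_{i+1}$. Thus $\mathbb EY=J_i(f,g)$.

We have $|X_i|\le8L$. Also, $A^{m+j}\le\Lambda w_j$ for $1\le j\le L$, because $A^j\gamma^{j-L}$ is largest at $j=1$ or $j=L$. Therefore
$$|Y|\le8L\Lambda,\qquad \mathbb EY^2=\mathbb E_{f,g}[A^{m+T}X_i^2]\le64L^2\Lambda D_i(f,g).$$
By Lemma D.1 and the arithmetic–geometric mean inequality, with probability at least $1-2e^{-\ell}$ the deviation is at most
$$\eta D_i(f,g)+\frac{32L^2\Lambda\ell}{\eta n}+\frac{32L\Lambda\ell}{3n}\le\eta D_i(f,g)+\frac{\epsilon}{4H}.$$
Take a union bound over the at most $H|\mathcal F|^2$ triples $(i,f,g)$. ∎

## Appendix B: Proof of Theorem 6.4(1)

### B.1 The Online Algorithm

Episodes are divided into consecutive *rounds* of random length. Let $x_0$ be the first state of a round. A *plan* $(f,g_1,\dots,g_k)$ defines $T_0=1$ and
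$$T_i=\min\{j>T_{i-1}:x_j\notin U_f\cup O_{g_i}\}\wedge L.$$
It follows $\pi_f$ for $T_k$ steps. We say that it *produces* a path $z$ if the actions and the length of $z$ agree with this rule.

For a plan with $k\ge1$, write $S=T_{k-1}$, $T=T_k$ and $G=\sum_{j<T}R_j+\tilde V_f(x_T)$, indexing rewards from the start of the round. With $\lambda=3\eta/(2+2b)$, define the seller's payoff and the last buyer's loss by
$$X^{\rm s}=G-2(1-\lambda)Z^-_{0,T}(f),\qquad X^{\rm b}=G-Z^-_{S,T}(f)+Z^+_{S,T}(g_k).$$
Both are bounded in absolute value by $B:=8L$.

**Algorithm 2.** Start with uniform distributions $p,q$ on $\mathcal F$. In each round:

1. Independently draw $f\sim p$, $g_1,g_2,\ldots\sim q$, and $N$ with $\Pr(N=i)=(1-\lambda)\lambda^i$ for $i\ge0$.
2. Execute $(f,g_1,\dots,g_N)$ and observe its path $z$. Let $\nu(z)$ be the probability that a plan drawn in this way produces $z$.
3. For all $f',g'\in\mathcal F$, compute the following, averaging over fresh draws with $z$ fixed:
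$$\hat\ell^{\rm s}(f')=\nu(z)^{-1}\,\mathbb E\big[\mathbf 1\{(f',g_1,\dots,g_{N+1})\text{ produces }z\}(B-X^{\rm s})\big],$$
$$\hat\ell^{\rm b}(g')=\nu(z)^{-1}\,\mathbb E\big[\mathbf 1\{(f,g_1,\dots,g_N,g')\text{ produces }z\}(B+X^{\rm b})\big].$$
4. Update $p\propto pe^{-\alpha\hat\ell^{\rm s}}$ and $q\propto qe^{-\alpha\hat\ell^{\rm b}}$.

Thus candidates are scored on plans with one more buyer than the executed plan.

### B.2 Supporting Lemma

Condition on the start of a round. Let $J^{\rm s}(f')$ and $J^{\rm b}(g')$ be the means of $X^{\rm s}$ and $X^{\rm b}$ when the respective plans in step 3 are executed. Write $J^{\rm s}(p)$ and $J^{\rm b}(q)$ for their averages under $p$ and $q$. The regret of the round is
$$\Delta=\mathbb E\sum_{j<T_N}\big(V^\star(x_j)-Q^\star(x_j,a_j)\big).$$

**Lemma B.1.**
$$\Delta\le[J^{\rm s}(f^\circ)-J^{\rm s}(p)]+[J^{\rm b}(q)-J^{\rm b}(f^\circ)]+2\tau+4e(1+b)\gamma^{L-1}.$$

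*Proof.* Put $\omega=\mathbb Ew_{T_N}$. By (3) and Lemma A.2,
$$J^{\rm s}(f^\circ)\ge V^\star(x_0)-\tau-2bw_0.\tag{7}$$

Suppose the last buyer is $f^\circ$. Then $x_T\in U_f\cup O^\circ$ forces $T=L$, so (3) and Lemma A.3 give
$$X^{\rm b}\le\sum_{j<T}R_j+V^\star(x_T)+\tau+w_S+2Z^+_{S,T}(f^\circ).$$
Since $T\ge S=T_N$, the first two terms have total mean at most $V^\star(x_0)-\Delta$. By Lemma A.2,
$$J^{\rm b}(f^\circ)\le V^\star(x_0)-\Delta+\tau+(1+2b)\omega.\tag{8}$$

Now draw $f\sim p$ and all buyers from $q$, and imagine running $\pi_f$ for $L$ steps. This path is independent of $N$. Let $z^-$ and $z^+$ be the means of $Z^-_{T_N,T_{N+1}}(f)$ and $Z^+_{T_N,T_{N+1}}(g_{N+1})$. Because $\Pr(N=i)=(1-\lambda)\Pr(N\ge i)$,
$$\mathbb EZ^-_{0,T_{N+1}}(f)=\mathbb EZ^-_{0,1}(f)+\frac{z^-}{1-\lambda}.$$
It follows that $J^{\rm b}(q)-J^{\rm s}(p)\ge z^-+z^+-2w_1$.

Lemma A.3 gives
$$Z^-_{T_i,T_{i+1}}(f)+Z^+_{T_i,T_{i+1}}(g_{i+1})\ge3\eta w_{T_{i+1}}-w_{T_i}.$$
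This also holds when $T_i=T_{i+1}=L$, since $3\eta\le1$. Moreover, $\omega=(1-\lambda)w_1+\lambda\,\mathbb Ew_{T_{N+1}}$. Hence $z^-+z^+\ge(3\eta/\lambda)(\omega-w_1)-\omega$, and
$$J^{\rm b}(q)-J^{\rm s}(p)\ge(1+2b)\omega-(4+2b)w_1.\tag{9}$$
Combine (7)–(9). The terms in $\omega$ cancel, and $w_0,w_1\le e\gamma^{L-1}$. ∎

### B.3 Detailed Proof

Let $\mu$ be the measure on paths from $x_0$ of lengths $1,\dots,L$ that uses counting measure for actions and the true laws for rewards and transitions. Its total mass is $\sum_{j=1}^{L}A^j\le2A^L$.

The path of a fixed plan has density $\mathbf 1\{\text{the plan produces }z\}$ with respect to $\mu$. The observed path has density $\nu$. Every plan has positive probability, so the two estimates are unbiased for $B-J^{\rm s}$ and $B+J^{\rm b}$.

Since $\Pr(N+1=i)\le\Pr(N=i)/\lambda$, the random plan with $N+1$ buyers produces $z$ with probability at most $\nu(z)/\lambda$. The losses $B-X^{\rm s}$ lie in $[0,2B]$, so Jensen's inequality gives
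$$\sum_{f}p(f)\,\hat\ell^{\rm s}(f)^2\le\frac{4B^2}{\lambda\,\nu(z)}.$$
The right side has mean at most $8B^2A^L/\lambda$. The same holds for $q$ and $\hat\ell^{\rm b}$.

There are at most $KH$ rounds, and we pad the sequence to this length with zero losses. Take $\alpha^2=\lambda\log|\mathcal F|/(4B^2A^LKH)$. By Lemma D.2, each bracket in Lemma B.1 has expected sum at most $4B\sqrt{A^LKH\log|\mathcal F|/\lambda}$.

The total regret is the expected sum of $\Delta$ over rounds. Therefore
$$\mathrm{Regret}(K)\le2KH\tau+4e(1+b)KH\gamma^{L-1}+64L\sqrt{A^LKH\log|\mathcal F|/\lambda}.$$
Choose the least $L\ge1$ with $\gamma^{L-1}\le(\log|\mathcal F|/(KH))^{1/(2+\theta)}$. Since $A=\gamma^{-\theta}$ and $1/\lambda=O(L)$, the last two terms have the claimed order. ∎

## Appendix C: Proofs of the Lower Bounds

In each construction, $\mathcal F$ consists of the optimal $Q$-functions of the family, and we average over a uniformly random member. Unless stated otherwise, $Q_{\rm ref}(s,\cdot)=V_{\rm ref}(s)$. *Dead* states give no further reward and have reference value zero.

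### C.1 Construction for Theorem 4.2

Take $c_\pm\ge0$ with $\gamma=c_++c_-\in(0,1]$, and $1\le L\le H-2$. The initial state leads to a state of depth $0$ with a uniformly random context $k\in[M]$.

From depth $j<L$, every action leads to

- a *marked* state of depth $j+1$ with probability $c_+$;
- an *unmarked* state of depth $j+1$ with probability $c_-$;
- a dead state otherwise.

States record the context, actions and marks. Each context has a secret word $\sigma_k\in[A]^L$. A state is *consistent* if its recorded actions form a prefix of $\sigma_k$. Consistent states of depth $L$ pay $1$, and all other rewards are zero.

At depth $j$ we have $V^\star=\gamma^{L-j}\mathbf 1\{\text{consistent}\}$. Let $V_{\rm ref}$ equal $\gamma^L$ at $s_1$ and at depth $0$, equal $\gamma^{L-j}$ on marked states, and vanish on unmarked states. It does not depend on the secrets.

The overvalued states are the inconsistent marked ones. The undervalued states are the consistent unmarked ones. In particular, each transition produces errors of only one sign, so $c_\pm=p$ covers the table in Section 1.

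**Lemma C.1.** Any learner using $K\le M(A/\gamma)^L/4$ episodes has expected suboptimality at least $\gamma^L/4$.

*Proof.* Fix $k$. Couple the run with one in which context $k$ never pays. The second run is independent of $\sigma_k$. The two agree until a consistent state of depth $L$ is reached in context $k$, which has probability at most $K(\gamma/A)^L/M\le1/4$.

In context $k$, the second run's output has mean true value $\gamma^LA^{-L}\le\gamma^L/2$. No policy has value above $\gamma^L$ there. So the actual output has mean value at most $3\gamma^L/4$ in each context. ∎

### C.2 Proofs of Theorem 4.2, Remark 4.3 and Corollary 6.2

*Theorem 4.2(1).* Choose $c_\pm\le\rho_\pm$ with sum one. Lemma A.1 applies with $\varphi=0$. Use Lemma C.1 with $L=H-2$.

*Theorem 4.2(2), $\theta\ge1$.* Take $c_\pm$ from Section 4. Let $\varphi=b_\pm$ at $s_1$ and at depths $0,\dots,L$, and $\varphi=0$ elsewhere. Lemma A.1 applies because $c_\pm-\rho_\pm+\gamma b_\pm=b_\pm$. Let $L$ be largest with $\gamma^L>4\epsilon$. Then $(A/\gamma)^L\ge(\gamma/(4\epsilon))^{1+\theta}$, and Lemma C.1 gives the claim.

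*Theorem 4.2(2), $\theta<1$.* Use $M$ equally likely one-step contexts. In each, two fixed actions have Bernoulli rewards with means $\frac12\pm4\epsilon$ in unknown order, and the other actions pay zero. The reference $\frac12+4\epsilon$ equals $V^\star$.

Two instances that differ in one context have transcript KL divergence at most $22(4\epsilon)^2K/M$. If this is at most $1/2$, Pinsker's inequality shows that the output errs in that context with average probability at least $1/4$. Each error costs at least $8\epsilon$, so the suboptimality is at least $2\epsilon$. ∎

*Remark 4.3.* For the first claim, take $c_\pm=1/2$, $M=1$ and $L=H-2$. Compare an action with the secret only when it is taken at an unmarked state of depth $1,\dots,L-1$. Then $Q^\star(s,\cdot)\equiv1$ on consistent marked states and $Q^\star(s,\cdot)\equiv0$ on inconsistent states. Every transition therefore reaches a state with an exact row with probability at least $1/2$.

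A policy independent of the secret succeeds with probability $((1+1/A)/2)^{L-1}\le(3/4)^{L-1}$. The coupling above bounds the output's mean value by $(K+1)(3/4)^{L-1}$, while the optimal value is $1$.

For the second claim, enter the instance of Theorem 4.2(1) with probability $\rho_0$ and a dead state otherwise, and set $Q_{\rm ref}(s_1,\cdot)=\rho_0$. All errors have size one, and their stagewise probability is at most $\rho_0$ under every policy. Suboptimality is scaled by $\rho_0$. ∎

*Corollary 6.2.* Let $\rho_\pm$ be the two suprema. If their sum is below one, apply Theorem 6.1 with $b=\tau=0$.

Otherwise, fix any $\gamma\in(0,1)$. There are $c_\pm$ with sum $\gamma$, a number $\zeta>0$, and laws $P_\pm\in\mathcal P$ with $P_\pm(\pm\xi\ge\zeta)\ge c_\pm$. Scale the rewards and reference of Section C.1 by $\zeta$. Each error law is then obtained by shrinking $P_+$ or $P_-$, so the reference is $\mathcal P$-accurate.

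Take $M=1$, $H=L+2$ and $\epsilon=\zeta\gamma^L/5$. Lemma C.1 requires $\Omega(\epsilon^{-1-\theta})$ episodes, while $H$ and $\log|\mathcal F|$ are $O(\log(1/\epsilon))$. Since $\theta\to\infty$ as $\gamma\to1$, no polynomial suffices. ∎

### C.3 Proof of Theorem 6.4(2)

**Construction.** Let $x=KH/M$, and let $L$ be least with $\gamma^{-(2+\theta)L}\ge32x$. Set $N=\lceil2L/\gamma\rceil$ and $\tilde\gamma=\lfloor\gamma N\rfloor/N$. Then $\gamma^L/2\le\tilde\gamma^L\le\gamma^L$. Put $d=\lceil b/\rho\rceil+1$.

An episode has $I=\lfloor(H-1)/(d+L+1)\rfloor$ blocks, followed by a reward of $1/2$. A block begins with $d$ idle states, and then a state of depth $0$ with a uniform context in $[M]$. At each of the next $L$ steps, the learner acts and then sees a uniform symbol in $\mathbb Z_N$. The state records the history of the current block.

Each context has a secret, shared across blocks, consisting of a word in $[A]^L$ and $L$ cyclic intervals of length $\tilde\gamma N$. A state *matches* if its actions agree with the word and its symbols lie in the corresponding intervals.

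At depth $L$, one action is a *gamble*. It ends the episode, with reward $1$ if the state matches and $0$ otherwise. The other actions continue to the next block.

The optimal values at the starts of blocks satisfy $v_{I+1}=1/2$ and $1-v_i=(1-\tilde\gamma^L)(1-v_{i+1})$. In block $i$, let $V_{\rm ref}=v_i$ up to depth $0$ and $V_{\rm ref}=v_{i+1}$ afterward. Outside the blocks let it be exact. The only errors are undervaluations of matching states of positive depth.

Define $\varphi=b$ on matching states, including those of depth $0$. Let $\varphi=(b-j\rho)_+$ on the idle state $j$ steps before depth $0$, and $\varphi=0$ elsewhere. Since $\tilde\gamma(1+b)-\rho\le b$, Lemma A.1 verifies Definition 4.1.

**Parameter estimates.** Put $p=(\tilde\gamma/A)^L$, $G=\lfloor1/(8p)\rfloor$ and $D=KI\tilde\gamma^L$. From $x\ge H^{2+\theta}$ and $I\le H/3$, we get $I\tilde\gamma^L\le1/2$.

For large $C$ we have $I=\Omega(H/\log x)$, and so
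$$D/M=\Omega\big(x^{\frac{1+\theta}{2+\theta}}/\log x\big),\qquad D\ge M.$$
Also $D/M\le x\gamma^L\le1/(32p)$. Hence $1+D/M\le1/(16p)\le G$.

**Regret.** Let $n_{\rm won}$ and $n_{\rm lost}$ be the expected numbers of won and lost gambles. Let $n_{\rm sol}$ be the expected number of contexts with at least one win.

A fixed state of depth $L$ matches a random secret with probability $p$. Couple the run with one in which all gambles in a given context lose. This shows that the chance of a win among the first $G$ gambles in that context is at most $Gp\le1/8$. Any later first win is preceded by at least $G$ losses. Thus
$$n_{\rm sol}\le M/8+n_{\rm lost}/G.$$

A repeat win requires drawing a context that has already won, and then drawing $L$ symbols inside its intervals. Therefore $n_{\rm won}\le(1+D/M)\,n_{\rm sol}$.

The expected total reward is $(K+n_{\rm won}-n_{\rm lost})/2$. Since $I\tilde\gamma^L\le1/2$, we have $Kv_1\ge K/2+3D/8$. Combining these bounds,
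$$2\,\mathrm{Regret}(K)\ge\frac{3D}4+n_{\rm lost}-\Big(1+\frac DM\Big)\Big(\frac M8+\frac{n_{\rm lost}}G\Big)\ge\frac{3D}{4}-\frac{M+D}8\ge\frac D2 .$$
The estimate of $D/M$ completes the proof. ∎

## Appendix D: Technical Lemmas

We use two standard results.

**Lemma D.1 (Bernstein's inequality).** Let $Y_1,\dots,Y_n$ be i.i.d. with $|Y_i|\le c$ and $\mathbb EY_i^2\le v$. With probability at least $1-2e^{-\ell}$, their average is within $\sqrt{2v\ell/n}+4c\ell/(3n)$ of its mean.

**Lemma D.2 (Exponential weights).** Let $\ell_t$ be nonnegative loss vectors on $\mathcal F$, and let $p_t\propto\exp(-\alpha\sum_{k<t}\ell_k)$. For every $f\in\mathcal F$,
$$\sum_t\big(\langle p_t,\ell_t\rangle-\ell_t(f)\big)\le\frac{\log|\mathcal F|}\alpha+\frac\alpha2\sum_t\langle p_t,\ell_t^2\rangle.$$

## Appendix E: Limitations

The results are statistical: both algorithms enumerate a finite class. The polynomial degree grows with $\log A$ and with the bursts, which Theorem 4.2 shows is unavoidable.

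Definition 4.1 must hold from every state, whereas Li and Zhang (2026) constrain errors only from the initial state. Their theorem and ours therefore do not imply one another.

We do not claim that the dependence on $H$ in Theorem 6.1 is optimal. The exact regret exponent when overestimation is also allowed remains open.
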